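# The Limits of Rank Reduction in Network Localization: A Square–Root Threshold for Unit–Ball Networks and ∃ℝ–Hardness of Approximating Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semidefinite relaxations of the network localization problem often place the nodes in too high a dimension, and regularizers such as the Schatten quasi–norm are used to bring that dimension down. In this paper, we determine how far it can be brought down in polynomial time, in the worst case, when exactly the nodes within radio range measure their distance. For an $n$–node network of this kind in a fixed dimension, with noiseless measurements, we show that dimension $\mathcal O(\sqrt n)$ can be reached to any accuracy. On the other hand, for every fixed $\epsilon>0$, reaching dimension $n^{1/2-\epsilon}$ with error $2^{-n^\epsilon}$ is $\mathcal{NP}$–hard, even for bounded–degree networks in the plane. In three dimensions, telling such networks from those with no exact localization in dimension $n^{1/2-\epsilon}$ is hard for the existential theory of the reals ($\exists\mathbb R$). This rests on a theorem about general semidefinite programs of order $N$: it is $\exists\mathbb R$–hard to tell those with a rank–one solution from those with no solution of rank at most $N^{1-\epsilon}$.**

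## I. Introduction

In the network localization problem, one is given the distances between some pairs of nodes and seeks positions in $\mathbb R^2$ or $\mathbb R^3$ that reproduce them. The standard model for wireless networks is the *unit–ball model*, in which two nodes measure their distance precisely when it is at most the radio range. Localization in a prescribed dimension is $\mathcal{NP}$–hard [2], also in this model [3]. For general graphs in the plane it is complete for $\exists\mathbb R$, the class of problems that reduce to solving polynomial equations over the reals [4].

A popular response is to relax the dimension. The semidefinite programming (SDP) relaxation of Biswas and Ye [5] has the form

$$
\text{find } Z\succeq 0 \quad\text{such that}\quad \mathcal A(Z)=b, \tag{1}
$$

and its solutions of rank $k$ correspond to localizations in $\mathbb R^k$ [6]. One then looks for a solution of low rank. Ji, Sze, Zhou, So and Ye [1] asked whether polynomial–time methods can outperform convex relaxation at this task. They proposed the non–convex Schatten quasi–norm as a regularizer, and their experiments on unit–disk graphs show that it lowers the rank. This raises a basic question. If a network really lies in the plane or in space, what dimension can *any* polynomial–time method guarantee?

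The published bounds are far apart. Barvinok [7] and Pataki [8] showed that a feasible system (1) with $m$ equations has a solution of rank at most $\sqrt{2m}$. In the other direction, Hardt et al. [9] and Chawin and Haviv [10] proved hardness for positive semidefinite completion, with gaps that depend only on the promised rank. The recent hardness of coloring three–colorable graphs with constantly many colors [11] rules out every constant dimension for general graphs, as one sees by giving all edges length one. Over finite fields of characteristic two, Guruswami, Ren and Tang [12] separated rank one from rank $N^{c/\log\log N}$ under a subexponential–time assumption. The $\exists\mathbb R$–hard gaps in [13], [14] concern a constant fraction of violated constraints. None of these results gives a polynomial gap in rank, and none concerns the unit–ball model.

In this paper, we show that the answer for $n$–node unit–ball networks is $\sqrt n$, up to a factor $n^{\epsilon}$ and provided that high accuracy is required.

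Our first contribution concerns Problem (1) in general. For matrices of order $N$, we prove that it is $\exists\mathbb R$–hard to distinguish systems with a rank–one solution from systems with no solution of rank at most $N^{1-\epsilon}$ (Theorem 1). Thus, even a very crude estimate of the minimum rank is as hard to obtain as its exact value.

Our second contribution transfers such gaps to unit–ball networks of bounded degree (Theorem 2). In the plane, it is $\mathcal{NP}$–hard to reach dimension $n^{1/2-\epsilon}$ with error $2^{-n^\epsilon}$. In space, the corresponding gap problem for exact localizations is $\exists\mathbb R$–hard. Finally, we show that the exponent $1/2$ is attained: dimension $\mathcal O(\sqrt n)$ can be reached in polynomial time, however many edges the network has (Theorem 3).

The main new tool is a test, on about $k^{1+\epsilon}$ explicit vectors, that forces a family of symmetric $k\times k$ matrices to have a common eigenvector. Several of its ingredients have precedents:

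- Extracting a point from commuting multiplication operators is the flat extension method [15], which is also used in [12].
- The count of standard monomials appears in polynomial identity testing [16].
- Interpolating a differential equation and solving it order by order comes from the study of multiplicity codes [17], [18]. We carry out this step for matrices that are not known to commute.

The planar case uses the expanders of [19] with a unique–neighbor argument in the style of [20]. Our gadgets use the braced parallelogram of linkage theory [21] and a linear version of the crossover in [22]. Theorem 3 combines [7], [8] with the clique reduction of Krislock and Wolkowicz [23].

Section II fixes the definitions and introduces an intermediate problem. Sections III and IV prove that its real and Boolean versions are hard. Section V converts both into networks, Section VI gives the algorithm, and Section VII concludes.

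## II. Preliminaries

A *network* is a graph $G=(V,E)$ on $n$ nodes with distances $d_{ij}>0$ for $(i,j)\in E$, where each $d_{ij}^2$ is rational.

**Definition 1.** *Let $\eta\ge0$. An* $\eta$–localization *in $\mathbb R^k$ is a family of points $x_i\in\mathbb R^k$ such that*

$$
\big|\,\|x_i-x_j\|^2-d_{ij}^2\,\big|\le\eta\quad\text{for all }(i,j)\in E.
$$

*A* localization *is a $0$–localization. A* unit–ball placement *is a localization in which two distinct nodes are adjacent if and only if they are at distance at most $1$.*

As in (1), a localization need not respect the non–edges. We use no anchors, but any triangle of our networks may be declared a set of anchors.

Hardness of distinguishing two cases always refers to deterministic polynomial–time many–one reductions. Recall that $\mathcal{NP}\subseteq\exists\mathbb R$. Throughout, $\epsilon\in(0,1/2)$ is fixed, and source instances are padded so as to be sufficiently large. We write $e_1,e_2,e_3$ for the standard basis vectors and $[X,Y]=XY-YX$.

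**Definition 2.** *A* vector program *has unknown vectors $v_0,v_1,\ldots$, the normalization $\|v_0\|^2=1$, a list of* sums *$v_a+v_b=v_c$, and some quadratic constraints. There are two kinds.*

1) *A* real *program also has a list of ordered* pairs *of unknowns. Each quadratic constraint reads $\langle v_a,v_{b'}\rangle=\langle v_{a'},v_b\rangle$ for two listed pairs $(v_a,v_{a'})$ and $(v_b,v_{b'})$. A* witness *is a scalar solution with $v_0=1$ and all values in $[-1,1]$.*
2) *In a* Boolean *program, each quadratic constraint reads $\langle v_a,v_b\rangle=0$. A* witness *is a scalar solution with all values in $\{0,1\}$.*

*The* size *is the total number of unknowns, sums and pairs. A* $\gamma$–solution *in $\mathbb R^k$ violates each scalar equation by at most $\gamma$, and each sum by at most $\gamma$ in norm.*

The quadratic constraints do not count towards the size, so a program of size $N$ may have about $N^2$ of them. Sums can also express subtraction, halving ($w+w=u$) and vanishing ($u+u=u$).

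## III. Real Programs and the Hardness of Approximating Rank

We begin with an overview. A scalar solution of our program will encode a real point $(x_1,\ldots,x_\nu)$. A solution in $\mathbb R^k$ will instead encode symmetric matrices $X_1,\ldots,X_\nu$, and a suitable common eigenvector would bring us back to a real point. The program can check that the matrices commute on selected vectors. However, these vectors must be specified before the matrices are known, and we can afford only slightly more than $k$ of them.

We first treat a bounded number of matrices. For integers $s,k\ge1$, let

$$
H=\Big\{a\in\mathbb Z_{\ge0}^{s+1}:\ \prod_{j=0}^s(a_j+1)\le k\Big\}.
$$

Summing over $a_1,\ldots,a_s$ gives $|H|\le k(1+\ln k)^s$. We write $Y^a=Y_0^{a_0}\cdots Y_s^{a_s}$ and $|a|=\sum_j a_j$.

**Proposition 1.** *Let $Y_0,\ldots,Y_s$ be real symmetric $k\times k$ matrices, and let $v\ne0$. Suppose that a subspace $W$ is annihilated by every $[Y_i,Y_j]$ and contains $Y^av$ for all $a\in H$. Then, $v$ is a sum of at most $k$ common eigenvectors of $Y_0,\ldots,Y_s$ that lie in $W$ and have distinct tuples of eigenvalues.*

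*Proof:* Order the exponents first by $|a|$ and then lexicographically. Call $a$ *standard* if $Y^av$ is not in the span of the vectors $Y^bv$ with $b$ earlier than $a$. There are at most $k$ standard exponents.

Let $V_r$ be spanned by the vectors obtained by applying words of length at most $r$ in $Y_0,\ldots,Y_s$ to $v$. We show by induction that $V_r\subseteq W$. This is clear for $r=0$. If $V_{r-1}\subseteq W$, then swapping adjacent letters in a word of length at most $r$ does not change its action on $v$. Hence, $V_r$ is spanned by the vectors $Y^av$ with $a$ standard and $|a|\le r$.

For such an $a$, every $b$ with $0\le b\le a$ coordinatewise is standard. Indeed, applying $Y^{a-b}$ to an expression for $Y^bv$ in terms of earlier vectors would give such an expression for $Y^av$. It follows that $\prod_j(a_j+1)\le k$. Thus $a\in H$, and $V_r\subseteq W$.

The subspace $\bigcup_rV_r$ contains $v$, lies in $W$, and is invariant under every $Y_j$. The restrictions of the $Y_j$ to it are symmetric and commute, so they can be diagonalized simultaneously. ∎

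The next proposition removes the bound on the number of matrices.

**Proposition 2.** *Let $X_1,\ldots,X_\nu$ be real symmetric $k\times k$ matrices, let $v\ne0$ and $\beta\neq0$, and put*

$$
L(t)=\beta\sum_{i=1}^{\nu}t^{i-1}X_i.
$$

*Let $h$ be a positive integer with $h^s>(s+1)\nu k$, and let $D=(s+1)\nu h$. Suppose that a subspace $W$ has the following properties:*

1) *It is annihilated by all the matrices $[X_i,X_j]$ and $[X_i,X_j]X_l$.*
2) *It contains the vectors*

$$
L(t)^{a_0}L'(t)^{a_1}\cdots L^{(s)}(t)^{a_s}v\qquad(t=1,\ldots,D;\ a\in H). \tag{2}
$$

*Then, $W$ contains a common eigenvector of $X_1,\ldots,X_\nu$.*

*Proof:* For each $t=1,\ldots,D$, apply Proposition 1 to $L(t),\ldots,L^{(s)}(t)$. Altogether, this produces a nonempty set $\Sigma\subset\mathbb R^{s+1}$ of at most $Dk$ tuples of eigenvalues. Since $h^{s+1}>Dk$, some nonzero polynomial of degree less than $h$ in each variable vanishes on $\Sigma$. Let $Q(y_0,\ldots,y_s)$ be a nonzero polynomial of least total degree that vanishes on $\Sigma$. Then, $1\le\deg Q<(s+1)h$.

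Write the factors of each monomial of $Q$ in a fixed order, and define

$$
\Phi(t)=Q\big(L(t),L'(t),\ldots,L^{(s)}(t)\big).
$$

The entries of $\Phi$ are polynomials of degree less than $D$. The decompositions of $v$ into eigenvectors give $\Phi(t)v=0$ for $t=1,\ldots,D$. Therefore,

$$
\Phi(t)v=0\quad\text{for all }t\in\mathbb R. \tag{3}
$$

Let $y_\sigma$ be the last variable on which $Q$ depends. By minimality, $\partial Q/\partial y_\sigma$ takes a value $c\ne0$ at some $(\lambda_0,\ldots,\lambda_s)\in\Sigma$. Let $t_0$ be a value of $t$ that produced this tuple, and let $f\in W$ be the corresponding eigenvector in the decomposition of $v$. Put $Y_j=L^{(j)}(t_0)$ for all $j\ge0$.

We claim that $f$ is an eigenvector of every $Y_j$. This holds for $j\le s$. Suppose that $J>s$ and that $Y_jf=\lambda_jf$ for all $j<J$. Define

$$
U=\{w:\ Y_jw=\lambda_jw\text{ for all }j<J\},\qquad
g=Y_Jf-\frac{\langle Y_Jf,f\rangle}{\|f\|^2}f.
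$$

By the first property of $W$, the commutators $[Y_j,Y_J]$ annihilate both $f$ and $Y_Jf$. Hence, $Y_Jf$ and $Y_J^2f$ lie in $U$, and so do $g$ and $Y_Jg$.

Now, let $r=J-\sigma\ge1$. By the Leibniz rule, $\Phi^{(r)}(t_0)$ is a linear combination of words in $Y_0,\ldots,Y_J$. The letter $Y_J$ occurs only when all $r$ derivatives fall on a single factor $L^{(\sigma)}$, and it then occurs once. Transposition reverses each word, and all letters other than $Y_J$ act as scalars on $U$. Consequently,

$$
\Phi^{(r)}(t_0)^Tg=c\,Y_Jg+c'g
$$

for some scalar $c'$, where $c$ is the partial derivative above.

The other eigenvectors in the decomposition of $v$ have different tuples of eigenvalues, so $v-f$ is orthogonal to $U$. Using (3) and $\langle g,f\rangle=0$, we obtain

$$
0=\langle g,\Phi^{(r)}(t_0)v\rangle=c\langle Y_Jg,f\rangle+c'\langle g,f\rangle=c\|g\|^2.
$$

Thus $g=0$, which proves the claim. By Taylor's formula, every $X_i$ is a linear combination of $Y_0,\ldots,Y_{\nu-1}$. Hence, $f$ is the desired vector. ∎

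**Proposition 3.** *It is $\exists\mathbb R$–hard to distinguish real programs of size $N$ that have a witness from those that have no solution in dimension at most $N^{1-\epsilon}$.*

*Proof:* By [24], it is $\exists\mathbb R$–complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. For each variable $x$, add a variable $\bar x$ and the equation $(x-1/2)(2-x)=\bar x^2$. After rescaling, we obtain a system of equations $P(x_1,\ldots,x_\nu)=0$ of degree at most two, all of whose real solutions lie in $[-1,1]^\nu$. We scale each $P$ so that its coefficients are dyadic, of bounded length, and of total absolute value at most $1$.

Let $\ell$ be the number of variables and equations. Put $s=\lceil2/\epsilon\rceil$ and $k=\ell^{6s}$. Take the least $h$ allowed in Proposition 2, the corresponding $D$, and $\beta=2^{-B}$ with $B=\lceil\log_2(\nu\cdot\nu!\,D^\nu)\rceil$. For $t=1,\ldots,D$, each $L^{(j)}(t)$ is then a combination of the $X_i$ whose coefficients are nonnegative $B$–bit dyadic numbers with sum at most $1$.

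*The program.* The program describes a computation that starts from $v_0$. Each step creates a new unknown by addition, subtraction, halving, or an instruction "$w=X_iu$". For such an instruction, we create a further unknown $w'$ and list the pairs $(u,w)$ and $(w,w')$, both with label $i$. We impose the quadratic constraint for every two pairs with the same label.

The computation produces all the vectors (2) with $v=v_0$. Each of them, other than $v_0$, results from an earlier one by applying a single $L^{(j)}(t)$. This takes $\mathcal O(\nu B)$ steps: apply each $X_i$, halve repeatedly, and add the required terms. For every vector $w$ in (2), we also compute

$$
[X_i,X_j]w,\qquad [X_i,X_j]X_lw,\qquad P(X_1,\ldots,X_\nu)w \tag{4}
$$

for all $i,j,l$ and $P$, and we require them to vanish. The factors in $P$ are taken in any fixed order.

Since $D=\mathcal O(\ell^2k^{1/s})$, the size satisfies

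$$
N=\mathcal O\big(\ell^5k^{1+1/s}(\log k)^{s+1}\big).
$$

For large $\ell$, this gives $N\le k^{1+2/s}$, and hence $N^{1-\epsilon}\le k$.

*Completeness.* If the system has a solution $x$, run the computation with $v_0=1$ and $X_i=x_i$, and set $w'=x_iw$. All constraints hold, and all values lie in $[-1,1]$.

*Soundness.* Consider a solution in $\mathbb R^k$, and fix $i$. Let $(u_a,w_a,w_a')$ range over the instructions with label $i$. The constraints give

$$
\langle u_a,w_b\rangle=\langle w_a,u_b\rangle,\qquad
\langle u_a,w_b'\rangle=\langle w_a,w_b\rangle.
$$

By the second identity, $\sum_a\alpha_au_a=0$ implies $\|\sum_a\alpha_aw_a\|^2=0$. Hence, there is a linear map $T$ with $Tu_a=w_a$ that vanishes on the orthogonal complement of the $u_a$. Let $\Pi$ be the orthogonal projection onto their span. By the first identity, $\Pi T$ is symmetric. Thus, $X_i=T+T^T-\Pi T$ is symmetric and maps each $u_a$ to $w_a$.

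The solution is therefore an execution of the computation with actual symmetric matrices. Let $W$ be the subspace of all $w$ for which the vectors (4) vanish. By Proposition 2, there is a nonzero $f\in W$ with $X_if=x_if$ for all $i$. Then, $P(x)f=0$ for every $P$, so $x$ solves the system. ∎

All constraints of a vector program are linear in the Gram matrix of its unknowns, since a sum can be written as $\|v_a+v_b-v_c\|^2=0$. The order of this matrix is at most the size of the program. We have thus proven our first main result.

**Theorem 1.** *Fix $\epsilon\in(0,1/2)$. Given integer linear equations in an $N\times N$ real positive semidefinite matrix, it is $\exists\mathbb R$–hard to distinguish the case in which there is a solution of rank one from the case in which there is no solution of rank at most $N^{1-\epsilon}$.*

## IV. Boolean Programs

The gadget that we shall use for the quadratic constraints of a real program needs three dimensions. For the plane we use Boolean programs, which also allow us to tolerate errors. We need the following result of Guruswami, Umans and Vadhan [19, Theorem 3.3].

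**Proposition 4.** *(cf. [19]) Let $R$ be an irreducible polynomial of degree $\nu$ over $\mathbb F_q$, and let $h,s\ge1$ be integers. For $y\in\mathbb F_q$ and a polynomial $\xi$ over $\mathbb F_q$ of degree less than $\nu$, put*

$$
\Gamma_y(\xi)=\big((\xi^{h^j}\bmod R)(y)\big)_{j=0}^{s-1}\in\mathbb F_q^s.
$$

*Then, every set $S$ of at most $h^s$ such polynomials satisfies*

$$
\sum_{y\in\mathbb F_q}|\Gamma_y(S)|\ge\big(q-(\nu-1)(h-1)s\big)|S|.
$$

When $q$ and $h$ are powers of two, the maps $\Gamma_y$ are additive, as observed in [25]. Moreover, $R$ can then be found in deterministic polynomial time [26].

**Proposition 5.** *It is $\mathcal{NP}$–hard to distinguish Boolean programs of size $N$ that have a witness from those that have no $2^{-N^\epsilon}$–solution in dimension at most $N^{1-\epsilon}$.*

*Proof:* Take a 3SAT formula with $m$ clauses, each on three distinct variables. Assign a coordinate of $\mathbb F_2^{3m}$ to every two consecutive occurrences of a variable. The $j$–th satisfying assignment of clause $t$ defines a vector $a_{tj}$, where $1\le j\le7$. This vector carries the assigned values in the coordinates that involve clause $t$, and is zero elsewhere. The formula is satisfiable if and only if

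$$
a_{1j_1}+\cdots+a_{mj_m}=0\quad\text{for some }j_1,\ldots,j_m. \tag{5}
$$

Put $s=\lceil2/\epsilon\rceil$, $k=m^{s(s+3)}$ and $\nu=3m$. Let $h$ and $q$ be the least powers of two with $h^s\ge14k$ and $q\ge28\nu hs$. We regard $\mathbb F_2^\nu$ as a set of polynomials over $\mathbb F_q$. If $|S|\le14k$, then Proposition 4 gives a $y$ with $|\Gamma_y(S)|\ge(27/28)|S|$. For this $y$, all but at most $|S|/14$ elements of $S$ are *isolated*, meaning that no other element of $S$ has the same image.

*The program.* For $y\in\mathbb F_q$ and $b\in\mathbb F_q^s$, there are unknowns $u(t,y,b)$ with $0\le t\le m$, and unknowns $w(t,y,b,j)$ with $1\le t\le m$ and $1\le j\le7$. For $t\in\{0,m\}$, we identify $u(t,y,0)$ with $v_0$ and require the other $u(t,y,b)$ to vanish. The remaining constraints are

$$
\begin{aligned}
u(t-1,y,b)&=\textstyle\sum_jw(t,y,b,j),\\
u(t,y,b)&=\textstyle\sum_jw(t,y,b+\Gamma_y(a_{tj}),j),\\
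u(t,y,b)&\perp u(t,y,b')\quad\text{for }b\ne b',\\
w(t,y,b,j)&\perp w(t,y',b',j')\quad\text{for }j\ne j'.
\end{aligned} \tag{6}
$$

The long sums are split by introducing partial sums. The size satisfies $N\ge k$ and

$$
N=\mathcal O(mq^{s+1})=\mathcal O(m^{s+2}k^{1+1/s}).
$$

For large $m$, we again have $N\le k^{1+2/s}$ and $N^{1-\epsilon}\le k$.

*Completeness.* Suppose that (5) holds, with partial sums $\xi_0,\ldots,\xi_m$. Set $u(t,y,b)=1$ when $b=\Gamma_y(\xi_t)$. Set $w(t,y,b,j)=1$ when $b=\Gamma_y(\xi_{t-1})$ and $j=j_t$. Setting all other $u$ and $w$ to zero gives a witness.

*Soundness.* Suppose that (5) fails and that there is a $\gamma$–solution in $\mathbb R^k$, where $\gamma=2^{-N^\epsilon}$. Put $\kappa=\sqrt{N\gamma}$. We make three observations.

First, for fixed $t$ and $y$, at most $k$ of the vectors $u(t,y,b)$ are longer than $\kappa$. Indeed, $k+1$ such vectors would have a strictly diagonally dominant Gram matrix and would be linearly independent.

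Second, fix $t$, and let $U_j$ be the matrix whose columns are the vectors $w(t,y,b,j)$. In the operator norm, $\|U_j^TU_{j'}\|\le\kappa^2$ for $j\ne j'$. Let $\Pi_j$ project onto the span of the left singular vectors of $U_j$ with singular value at least $\kappa$. Then, $\|(I-\Pi_j)U_j\|\le\kappa$ and $\|\Pi_jU_{j'}\|\le\kappa$. By the first line of (6),

$$
\|\Pi_ju(t-1,y,b)-w(t,y,b,j)\|=\mathcal O(\kappa). \tag{7}
$$

Third, say that a family of vectors $(f_\xi)_{\xi\in S}$ *represents* given targets $z(y,b)$ with error $\theta$ if

$$
\Big\|z(y,b)-\sum_{\xi\in S:\ \Gamma_y(\xi)=b}f_\xi\Big\|\le\theta\quad\text{for all }y,b.
$$

Suppose that $|S|\le14k$ and that, for each $y$, at most $r$ targets are longer than $\theta$. We can then *prune* the family as follows. Choose a $y$ that isolates all but at most $|S|/14$ elements, and delete each isolated $\xi$ with $\|z(y,\Gamma_y(\xi))\|\le\theta$. Every deleted vector has norm at most $2\theta$. Hence, at most $|S|/14+r$ vectors remain, and they represent the same targets with error $29k\theta$.

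We now show by induction that the targets $u(t,\cdot,\cdot)$ are represented with error $\theta_t=(Ck)^t\kappa$ by at most $2k$ vectors, indexed by sums $a_{1j_1}+\cdots+a_{tj_t}$. Here, $C$ is an absolute constant. For $t=0$, take the single vector $f_0=v_0$. Given the family for $t-1$, define

$$
f'_\zeta=\sum_{(\xi,j):\ \xi+a_{tj}=\zeta}\Pi_jf_\xi.
$$

There are at most $14k$ indices $\zeta$. By (7), the second line of (6) and the additivity of $\Gamma_y$, this family represents $u(t,\cdot,\cdot)$ with error $\mathcal O(\theta_{t-1})$. The first observation allows us to prune with $r=k$, which completes the induction.

Since (5) fails, $0$ is not an index of the final family. After adjoining $f_0=-v_0$, the family represents the zero targets with error $2\theta_m$. Pruning with $r=0$ empties it in $\mathcal O(\log k)$ rounds. In one of them $f_0$ is deleted, so

$$
\|v_0\|\le(Ck)^{m+\mathcal O(\log k)}\sqrt{N\gamma}.
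$$

Since $N^\epsilon\ge k^{2/s}\ge m^2$, the right–hand side tends to zero as $m$ grows. This contradicts the normalization. ∎

## V. From Vector Programs to Unit–Ball Networks

In this section, we convert a program of size $N$ into a network with $\Theta(N^2)$ nodes. We set $d=2$ for Boolean programs and $d=3$ for real programs.

There are two difficulties. The gadgets must enforce their constraints in every dimension. Moreover, the unit–ball graph and its distances must not depend on the witness, which is unknown. We address both by encoding the unknowns as very small translations of rigid bodies.

### A. An Array of Cells

Form a *record* with three *slots* for each item counted in the size: $(v_a,v_0,v_0)$ for an unknown, $(v_a,v_b,v_c)$ for a sum, and $(v_a,v_{a'},v_0)$ for a pair. Take an $N\times N$ array of square cells whose rows and columns are indexed by the records. The left and right sides of a cell carry one vector for each slot of its row record. The top and bottom sides do the same for its column record. We call these vectors *readings*. Adjacent cells share the readings on their common side.

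A cell imposes the following requirements:

1) Any two of its readings that name the same unknown are equal.
2) In the diagonal cell of a sum, that sum holds. In the diagonal cell of the unknown $v_0$, the normalization holds.
3) If the program has a quadratic constraint between the row record and the column record, then that constraint holds.

Only finitely many types of cells occur, and the list of types does not depend on the program.

### B. Offset Systems

An *offset system* is a multigraph whose edges, called *bars*, are equations

$$
\|c+z_v-z_u\|=\rho. \tag{8}
$$

Here, $z_u,z_v\in\mathbb R^k$ are unknowns attached to the end vertices. The *offset* $c$ is a nonzero vector of $\mathbb Z^2\subset\mathbb R^k$, where $k\ge2$ is arbitrary.

Let $\delta>0$ be a small rational number, to be fixed later. On each side of a cell we place four vertices, called *ports*: one for each slot and one *ground* port. The reading of a slot is $(z_{\rm port}-z_{\rm ground})/\delta$.

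**Proposition 6.** *For each type of cell, there is a connected offset system, drawn in the square without crossings and meeting the boundary only at the ports, such that the following hold:*

1) *The drawing and the offsets do not depend on $\delta$, and each $\rho^2$ equals $\|c\|^2$ or $\|c\|^2+\delta^2$.*
2) *In every solution, in any dimension, the readings meet the requirements of the cell.*
3) *Given a witness, put $z=0$ at the ground ports and $z=\delta v_ae_d$ at the ports that name $v_a$. For small $\delta$, this extends to a solution in $\mathbb R^d$. All its vectors tend to zero with $\delta$, uniformly over witnesses.*

*Proof:* We build the system from the following gadgets. In each of them, the auxiliary vectors can be taken small when the given vectors are small.

*Wires.* Two bars from $u$ to $v$, with offsets $\pm e_1$ and $\rho=1$, are equivalent to $z_u=z_v$. We join all ground ports by wires, and call $z_u-z_{\rm ground}$ the *value* of a vertex $u$. Wires also enforce the first requirement.

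*Midpoints.* Consider the points

$$
\begin{aligned}
&p_1=(0,0),\quad p_2=(2,0),\quad p_3=(3,0),\quad p_4=(4,0),\\
&p_5=(4,2),\quad p_6=(4,4),\quad p_7=(3,2),\quad p_8=(2,2).
\end{aligned}
$$

Join all pairs within the triples $(1,2,4)$, $(2,3,4)$, $(4,5,6)$ and $(8,7,5)$. Also join $2$ to $8$, and $3$ to $7$. The bar from $i$ to $j$ has $c=p_j-p_i$ and $\rho=\|c\|$. Thus, the points $p_i'=p_i+z_i$ must keep these distances.

By equality in the triangle inequality, the middle point of each triple remains the midpoint of the other two. Hence, $p_7'-p_3'$ is the average of $p_8'-p_2'$ and $p_5'-p_4'$. These three vectors have the same length, so they are equal. Therefore,

$$
p_8'=p_2'+p_5'-p_4'=\tfrac12(p_1'+p_6'),\qquad\text{i.e.,}\qquad z_8=\tfrac12(z_1+z_6).
$$

Conversely, let $z_1,z_6\in\mathbb R^d$ be small. By the implicit function theorem, there is a point $p_4'$ near $p_4$ at distance $4$ from both $p_1'$ and $p_6'$. The relations above then determine a small solution.

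To draw the gadget without crossings, route the bars $24$ and $14$ below the horizontal axis, the bar $46$ to the right, and the bar $85$ above $p_7$. The terminals $1,6,8$ then lie on the outer face.

*Sums.* The values of $a,b,c$ satisfy a sum precisely when $a$ and $b$ have the same midpoint as $c$ and the ground. Consequently, any fixed integer combination $w$ of values can be made the value of a new vertex. A bar from the ground to that vertex imposes $\|c+w\|=\rho$.

*Normalization.* The two equations $\|\pm e_1+w\|^2=1+\delta^2$ imply $\|w\|=\delta$. They hold when $w=\pm\delta e_d$.

*Orthogonality ($d=2$).* Let $a,b,o$ be the values that name $v_a,v_b,v_0$. Apply the normalization gadget to $o$, $2a-o$, $2b-o$ and $2a+2b-o$. For a Boolean witness with $v_av_b=0$, each of these equals $\pm\delta e_2$. In any solution,

$$
8\langle a,b\rangle=\|2a+2b-o\|^2-\|2a-o\|^2-\|2b-o\|^2+\|o\|^2=0.
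$$

*Equal inner products ($d=3$).* For values $a,a',b,b'$, the equation $\langle a,b'\rangle=\langle a',b\rangle$ is equivalent to

$$
\|f_1\|^2+\|g_1\|^2=\|f_2\|^2+\|g_2\|^2, \tag{9}
$$

where $f_1=a+b'$, $g_1=a'-b$, $f_2=a-b'$ and $g_2=a'+b$. Introduce three new vertices with values $w_0,w_1,w_2$, and write $S=e_1+w_0$ and $M_i=e_2+w_i$. For $i=1,2$ and both signs, impose

$$
\|M_i\|^2=1,\qquad\|S+M_i\pm f_i\|^2=2,\qquad\|S-M_i\pm g_i\|^2=2.
$$

The parallelogram law gives $\|f_i\|^2+\|g_i\|^2=2-2\|S\|^2$ for both $i$, which implies (9).

Conversely, suppose that $f_i=\alpha_ie_3$ and $g_i=\beta_ie_3$ are small and satisfy (9). Then, all the equations hold for $S=\sigma e_1$ and $M_i=\mu_ie_1+\sqrt{1-\mu_i^2}\,e_2$, where

$$
\sigma=\sqrt{1-\frac{\alpha_1^2+\beta_1^2}{2}},\qquad\mu_i=\frac{\beta_i^2-\alpha_i^2}{4\sigma}.
$$

*Crossings.* Assemble the required gadgets, and draw the result in the square with finitely many simple crossings. By replacing each bar with a short uncrossed bar followed by a wire, we may assume that only wires cross.

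Cut out a small disk around a crossing. Put vertices $a,b,a',b'$, in this cyclic order, at the four loose ends, and put a vertex $o$ at the center. In three of the four sectors, insert midpoint gadgets that impose

$$
2z_o=z_a+z_b=z_b+z_{a'}=z_{a'}+z_{b'}.
$$

This yields $z_a=z_{a'}$ and $z_b=z_{b'}$ without a crossing.

The resulting plane system is connected. Indeed, every vertex is joined to a port, opposite ports are joined by paths, and every left–right path meets every top–bottom path. ∎

### C. Placing the Sensors

**Proposition 7.** *There are constants $C,\omega>0$ and a polynomial–time map from vector programs of size $N$ to networks with $N^2\le n\le CN^2$ nodes, such that the following hold:*

1) *The maximum degree is at most $11$, and the squared distances belong to a fixed finite set of rationals.*
2) *If the program has a witness, then the network has a unit–ball placement in $\mathbb R^2$ (for a Boolean program) or in $\mathbb R^3$ (for a real program).*
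3) *For every $k$ and $0\le\eta\le1$, an $\eta$–localization in $\mathbb R^k$ yields a $CN\eta^\omega$–solution of the program in $\mathbb R^k$.*

*Proof:* We first modify the drawing of each type of cell. There are finitely many types, so the choices below are made once and for all. Take the cell to be a square of side $10$, with ports at rational positions that match on opposite sides.

*Bodies.* Replace each bar by four arcs running side by side, and mark two points, called *pins*, on each arc. The part between the pins is a *link*. Each vertex, together with the parts of arcs that lead from it to pins, is a *carrier*. After splitting vertices, each carrier is a tree of maximum degree three whose pins and port, if any, are leaves. We refer to links and carriers as *bodies*.

For a bar (8), choose noncollinear points $\alpha_1,\alpha_2,\alpha_3$, and let $\alpha_4$ be their centroid. Since all offsets have length at most $4$, we can arrange that the points $\alpha_j$ and $\alpha_j+c$, over all bars, are distinct rational points inside the square. There is a homeomorphism of the square, fixing the boundary, that moves the pins on the side of $u$ to the points $\alpha_j$ and their partners to the points $\alpha_j+c$. Apply it to the drawing.

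Next, approximate all arcs by axis–parallel paths with rational corners, keeping the pins and ports fixed and creating no intersections. This is possible because all degrees are at most three. The drawings of all types now lie on a common square grid. Halve its mesh, and call the new mesh $\mu$. The drawing of the entire array is then an induced subgraph of the grid, and no two pins are adjacent.

*Nodes and distances.* Put one node at each pin. At every other grid point $g$ of the drawing, put a *cluster* of three nodes, at $g$, $g+\tau e_1$ and $g+\tau e_2$, where $\tau=\mu/20$. Join two nodes if they belong to the same grid point or to adjacent ones. The degrees are at most $11$, and every edge lies within one body.

An edge of a carrier receives its drawn length. An edge of a link receives its drawn length multiplied by $\rho/\|c\|$, so the two pins of the link are held at distance $\rho$. We take the radio range to be $1.2\mu$. A final scaling makes it $1$ and affects only the constants.

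*Completeness.* Take the solutions in Proposition 6(3), which agree at shared ports. Translate each carrier $u$ by $z_u$. By (8), the pins of each link are now at distance $\rho$. Place the link by a similarity of ratio $\rho/\|c\|$ that matches its pins. As $\delta\to0$, this similarity can be chosen to tend to the identity on the cell.

Fix $\delta$ so small that every node moves by at most $\mu/20$, for every type of cell. Adjacent nodes are then at distance at most

$$
\big(1+\sqrt2/20+1/10\big)\mu<1.2\mu,
$$

while nonadjacent nodes are at distance at least

$$
\big(\sqrt2-\sqrt2/20-1/10\big)\mu>1.2\mu.
$$

Hence, we have a unit–ball placement.

*Soundness in one cell.* Consider a localization, in any dimension, of the nodes of one closed cell. The nodes at the two ends of a grid edge form a clique, so they are an isometric image of their planar model. Consecutive cliques of a body share a cluster, which is a nondegenerate triangle. It follows that the whole body is an isometric image of its model. In particular, carrier $u$ is placed by a map $p\mapsto F_up+z_u$ with $F_u^TF_u=I_2$.

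For a bar (8), the links force the four vectors

$$
F_v(\alpha_j+c)+z_v-F_u\alpha_j-z_u\qquad(j=1,\ldots,4)
$$

to have length $\rho$. The fourth is the average of the other three, so all four are equal. Since $\alpha_1,\alpha_2,\alpha_3$ are noncollinear, we get $F_u=F_v$. By connectedness, all carriers of the cell have the same matrix $F$, and $\|Fc+z_v-z_u\|=\rho$ for every bar. Up to an orthogonal change of coordinates, the $z_u$ thus solve the offset system.

The readings can be computed from the nodes on the boundary. Suppose that the ground cluster of a side, drawn at $g_0$, is placed at $x_0,x_0',x_0''$. Suppose also that the first node of another port on that side, drawn at $g$, is placed at $x$. Then, the reading of that port is

$$
\frac1\delta\Big(x-x_0-\frac1\tau\big[\,x_0'-x_0\ \ \ x_0''-x_0\,\big](g-g_0)\Big). \tag{10}
$$

We use (10) to define the readings of an arbitrary placement. Adjacent cells then have the same readings on their common side. By Proposition 6(2), the readings of an exact localization meet the requirements of the cell.

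*Errors.* For a given type of cell, consider the Gram matrices of all $1$–localizations, in any dimension, that have one specified node at the origin. They form a compact semialgebraic set, because the cell is connected. The largest edge error and the largest violation of a requirement are continuous semialgebraic functions on this set, and the second vanishes wherever the first does. By the Łojasiewicz inequality [27, Corollary 2.6.7], the second is bounded by a constant times a positive power of the first. Since there are finitely many types, an $\eta$–localization violates each requirement by $\mathcal O(\eta^\omega)$ for an absolute $\omega>0$. Compactness also shows that the readings are bounded.

Finally, define $v_a$ to be a reading that names it in the diagonal cell of its own record. Every other reading that names $v_a$ is connected to this one by $\mathcal O(N)$ equality requirements, along one row and one column. It therefore differs from $v_a$ by $\mathcal O(N\eta^\omega)$. Each constraint of the program is a requirement of some cell, so the third assertion follows. ∎

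We are now ready for our second main result.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$. The following hold even for $n$–node networks of maximum degree at most $11$ whose squared distances belong to a fixed finite set of rationals:*

1) *It is $\mathcal{NP}$–hard to distinguish networks that have a unit–ball placement in $\mathbb R^2$ from those that have no $2^{-n^\epsilon}$–localization in dimension at most $n^{1/2-\epsilon}$.*
2) *It is $\exists\mathbb R$–hard to distinguish networks that have a unit–ball placement in $\mathbb R^3$ from those that have no localization in dimension at most $n^{1/2-\epsilon}$.*

*Proof:* Apply Proposition 7 to the programs of Propositions 5 and 3, respectively. For large $N$, we have $n^{1/2-\epsilon}\le(CN^2)^{1/2-\epsilon}\le N^{1-\epsilon}$. In the first case, $\eta=2^{-n^\epsilon}\le2^{-N^{2\epsilon}}$, so $CN\eta^\omega\le2^{-N^\epsilon}$ for large $N$. In the second case, take $\eta=0$. ∎

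## VI. A Matching Algorithm and Its Complexity Analysis

A unit–ball network may have $\Theta(n^2)$ edges, so counting equations in the Barvinok–Pataki bound is not enough. However, once the affine relations within cliques are used, as in [23], only $\mathcal O(n)$ equations are independent.

**Theorem 3.** *Fix $d\ge1$. Given a rational $\eta\in(0,1)$ and an $n$–node network that has a unit–ball placement in $\mathbb R^d$, one can compute an $\eta$–localization in dimension $\mathcal O(\sqrt n)$, in time polynomial in the input length and $\log(1/\eta)$. The implied constant depends only on $d$.*

*Proof:* Let $p$ be the unknown placement. For each clique with at most $d+2$ nodes, the distances determine the affine dependencies

$$
\sum_i\alpha_ip_i=0,\qquad\sum_i\alpha_i=0.
$$

These are obtained from the kernel of the rational Gram matrix of the clique's difference vectors. Let $\mathcal N\subseteq\mathbb R^n$ be the orthogonal complement of all these dependencies. Compute a rational matrix $B$ whose columns form a basis of $\mathcal N$ and whose rows include those of an identity matrix.

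Translate each connected component of $p$ so that it contains the origin. The coordinate vectors of the resulting localization lie in $\mathcal N$. Its Gram matrix therefore equals $BYB^T$, where $Y\succeq0$ is a principal submatrix and $\operatorname{tr}(Y)\le n^3$. Write the edge equations for $BYB^T$ as $\mathcal A(Y)=b$.

We claim that $\mathcal A$ has rank $m'=\mathcal O(n)$. For the analysis, partition $\mathbb R^d$ into cubes of diameter $1$. The nodes that $p$ places in one cube form a clique. On them, each $f\in\mathcal N$ is determined linearly by its values on an affine basis of at most $d+1$ nodes. Hence, the quadratic forms $(f_i-f_j)^2$, over all edges between two given cubes, depend on at most $2d+2$ linear functionals. Only $\mathcal O(n)$ pairs of cubes, equal or distinct, are joined by edges. This proves the claim.

Using the ellipsoid method, approximately minimize $\|\mathcal A(Y)-b\|_\infty$ over $\{Y\succeq0:\operatorname{tr}(Y)\le n^3\}$. An approximate factorization gives a rational matrix $R$ with $r\le n$ columns and $\|\mathcal A(RR^T)-b\|_\infty\le\eta/2$.

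We now apply the rank reduction of [7], [8]. While $r(r+1)/2>m'$, Gaussian elimination finds a nonzero symmetric $\Delta$ with $\mathcal A(R\Delta R^T)=0$. Let $\lambda$ be an eigenvalue of $\Delta$ of largest absolute value. Then, $I-\Delta/\lambda=TT^T$ for a matrix $T$ with $r-1$ columns and $\|T\|\le\sqrt2$. Replacing $R$ by $RT$ removes a column and does not change $\mathcal A(RR^T)$.

There are at most $n$ rounds, so $\|R\|$ grows by a factor of at most $2^{\mathcal O(n)}$. Computing and rounding each product to polynomially many bits therefore keeps the additional error below $\eta/(2n)$ per round. At termination $r\le\sqrt{2m'}$, and the rows of $BR$ form the desired $\eta$–localization. ∎

**Corollary 1.** *Unless $\mathcal P=\mathcal{NP}$, the dimension $\mathcal O(\sqrt n)$ in Theorem 3 cannot be replaced by $\mathcal O(n^{1/2-\epsilon})$ for any $d\ge2$ and $\epsilon\in(0,1/2)$.*

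*Proof:* A unit–ball placement in $\mathbb R^2$ is also one in $\mathbb R^d$. Run the supposed algorithm, with $\eta=2^{-n}$ and its polynomial time limit, on the instances of Theorem 2(1) for $\epsilon/2$. Checking the dimension and the edge errors of its output distinguishes the two cases. ∎

## VII. Conclusion

We have shown that, unless $\mathcal P=\mathcal{NP}$, the best worst–case exponent for the dimension in which unit–ball networks can be localized to high accuracy in polynomial time is $1/2$. The lower bound applies to every regularizer, convex or not. We have also shown that approximating the minimum rank of a general semidefinite system within $N^{1-\epsilon}$ is $\exists\mathbb R$–hard.

These are worst–case statements, and they do not conflict with the gains reported in [1] for randomly placed nodes. Two questions remain open. We have proven $\exists\mathbb R$–hardness of the dimension gap in space, but only $\mathcal{NP}$–hardness in the plane. Also, random projection yields $\eta$–localizations in dimension $\mathcal O(\eta^{-2}\log n)$, so a small tolerance is necessary in Theorem 2(1), but we do not know whether an inverse polynomial one suffices.
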